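# The Modulus Readout Makes SAQNN Spatially Adaptive: Exact Approximation Exponents on Sobolev and Besov Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum neural networks (QNNs) are usually analyzed by making a circuit reproduce a Fourier series, so their guarantees inherit the weakness of Fourier series at jumps and spikes. The Spectral Adaptive Quantum Neural Network (SAQNN) outputs the *modulus* of an $n$-term Fourier series. We ask whether this modulus adds expressivity, and show that it does. For targets bounded away from zero, it doubles the exponent of best $n$-term Fourier approximation in $L_2$, up to the ceiling $s/d$ set by the smoothness $s$ and the dimension $d$. On non-periodic Sobolev classes the exponent rises from $\min\{s/d,1/2\}$ to $\min\{s/d,1\}$. On Besov classes with $0<p\le2$ and $s>d/p$, it rises from $\rho=s/d-1/p+1/2$ to $\min\{s/d,2\rho\}$. In particular, the unmodified circuit attains the adaptive wavelet rate $O(n^{-s/d})$ whenever $p\ge1$. Lower bounds valid for arbitrary integer frequencies show that all these exponents are exact.

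## 1. Introduction

Quantum machine learning uses parameterized circuits as models for functions. When the inputs enter through rotation gates, the amplitudes of the circuit are trigonometric polynomials (Schuld et al., 2021). This gives a standard route to approximation theorems: choose a good Fourier approximation of the target, then build a circuit that implements it.

The route works well for uniformly smooth periodic targets. It works poorly for targets with local irregularities, because a narrow feature occupies many frequencies. Wavelets and deep ReLU networks do polynomially better on such targets by spending their parameters where the function is rough. This ability is called *spatial adaptivity*.

Tang, Zhang and Sun (2026) introduced SAQNN, whose $n$ layers each select one frequency. The model reports a rescaled square root of a measurement probability, which equals $|g(x)|$ for an $n$-term Fourier series $g$. Their analysis removes the modulus through the inequality $\big||g|-f\big|\le|g-f|$. However, the model does not need $g\approx f$. It only needs $g\approx fe^{i\vartheta}$ for some real function $\vartheta$, which the measurement discards. This paper answers the resulting question: **how many layers can be saved by choosing the discarded phase well?**

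### 1.1 Related research

**Classical models.** DeVore and Temlyakov (1995) determined the best $n$-term trigonometric approximation of Besov classes. For $p\le2$ the $L_2$ error has order $n^{-(s/d-1/p+1/2)}$, so selecting frequencies adaptively gains nothing over truncation. Dũng et al. (2018) survey later work. Adaptive wavelets attain $n^{-s/d}$ (DeVore, 1998), as do sparse ReLU networks up to logarithms (Suzuki, 2019). Very deep ReLU networks are faster still, through bit extraction (Siegel, 2023). Jumps can also be treated by changing the model, for example with Padé methods (Driscoll and Fornberg, 2001) or with non-integer frequencies and depth (Davis et al., 2026).

**Quantum models.** Approximation rates are known for functions with integrable Fourier transform (Gonon and Jacquier, 2023), Hölder functions (Yu et al., 2024) and smooth periodic functions (Neufeld et al., 2025). Tang et al. (2026) obtain the order $n^{-s/d}$ on Sobolev classes by Fourier truncation, an argument that applies to periodic targets. None of these results gives spatial adaptivity.

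**Moduli of Fourier series.** Several ideas behind our construction are old. Interference with a reference wave turns phase into intensity (Gabor, 1948). Sparse antenna arrays exploit the roughly $n^2$ differences of $n$ positions (Moffet, 1968). Lawton (2012) studies squared moduli with a prescribed spectrum, and Yang et al. (2022) compute sparse Fourier sums of squares. We know of no earlier determination of $n$-term rates for approximation by moduli.

### 1.2 Our results

Let $\Sigma_n$ be the set of complex trigonometric polynomials with at most $n$ frequencies, chosen freely in $\mathbb Z^d$. For a class $\mathcal F$, put
$$
\sigma_n(\mathcal F)=\sup_{f\in\mathcal F}\inf_{g\in\Sigma_n}\|g-f\|_2,\qquad
\mathcal E_n(\mathcal F)=\sup_{f\in\mathcal F}\inf_{g\in\Sigma_n}\big\||g|-f\big\|_2 .
$$
The first quantity governs any model that outputs an $n$-term Fourier series. The second governs SAQNN.

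We consider the Sobolev ball $\mathcal H^s$ on $[-\pi,\pi]^d$, without boundary conditions, and the periodic Besov ball $\mathcal B^s_p$. Both are restricted to functions with values in $[1/2,1]$. A target with values in $[0,1]$ is brought into this range by the fixed map $f\mapsto(1+f)/2$, which is undone after measurement.

**Theorem 1.** *For all integers $s,d\ge1$,*
$$
\sigma_n(\mathcal H^s)=n^{-\min\{s/d,\,1/2\}+o(1)},\qquad
\mathcal E_n(\mathcal H^s)=n^{-\min\{s/d,\,1\}+o(1)} .
$$

**Theorem 2.** *Let $0<p\le2$, $s>d/p$ and $\rho=s/d-1/p+1/2$, so that $\sigma_n(\mathcal B^s_p)\asymp n^{-\rho}$.*

1. *If $s/d<2\rho$, which always holds for $p\ge1$, then*
$$
(n\log n)^{-s/d}\lesssim\mathcal E_n(\mathcal B^s_p)\lesssim n^{-s/d}.
$$
*The upper bound is attained with frequencies of size $O(n^{2/d})$ and rescale coefficient $a\lesssim\max\{1,n^{(1-s/d)/2}\}$.*
2. *If $s/d\ge2\rho$, then for every $\varepsilon>0$,*
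$$
n^{-2\rho}\lesssim\mathcal E_n(\mathcal B^s_p)\lesssim n^{-2\rho+\varepsilon}.
$$

The gain requires both a positive background and access to high frequencies.

**Proposition 3.** *In the setting of Theorem 2, the worst-case error of approximation by moduli returns to order $n^{-\rho}$ if either (a) the targets may take all values in $[0,1]$, or (b) the frequencies must satisfy $\|k\|_\infty\le Cn^{1/d}$ for a fixed $C$.*

These results have three consequences for the model.

- On $\mathcal H^s$ with $s\ge d$, accuracy $\epsilon$ needs $\epsilon^{-1+o(1)}$ layers, whereas a Fourier series needs $\epsilon^{-2+o(1)}$ terms.
- Without periodicity, SAQNN with integer frequencies has exponent $s/d$ on $\mathcal H^s$ exactly when $s\le d$. For $d/2<s\le d$ it owes this exponent to the modulus.
- On $\mathcal B^s_p$ the improvement is polynomial for every $p<2$. When $s\ge d$ it comes with a bounded rescale coefficient, so the order of the measurement cost is unchanged.

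### 1.3 Organization

Section 2 fixes notation and recalls the model. Section 3 presents the construction, and Section 4 carries it out on one example. Section 5 lists limitations. Appendices A to C prove the upper bounds, and Appendix D proves the lower bounds and Proposition 3.

## 2. Preliminaries

We identify $[-\pi,\pi)^d$ with the torus and use normalized measure. Constants in $\lesssim$ and $\asymp$ may depend on the class, on $\varepsilon$ and on orders of derivatives. They do not depend on $n$ or on the target.

### 2.1 Trigonometric polynomials

Let $\mathcal T_L$ be the polynomials with frequencies $\|k\|_\infty\le L$, and let $\|h\|_{\mathcal A}=\sum_k|\hat h(k)|$. For $h\in\mathcal T_L$ and $0<p\le q\le\infty$, the Cauchy–Schwarz and Nikolskii inequalities (Schmeisser and Triebel, 1987) give
$$
\|h\|_{\mathcal A}\le(3L)^{d/2}\|h\|_2,\qquad \|h\|_q\lesssim L^{d/p-d/q}\|h\|_p. \tag{1}
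$$

Fix a smooth even $v:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and is supported in $[-2,2]^d$. The kernel $V_L=\sum_kv(k/L)e^{ik\cdot x}\in\mathcal T_{2L}$ satisfies $V_L*h=h$ on $\mathcal T_L$. With $|x|$ the distance to $0$ on the torus, Poisson summation gives
$$
|\partial^\alpha V_L(x)|\le C_{\alpha,b}\,L^{d+|\alpha|}(1+L|x|)^{-b}\quad\text{for all }\alpha,\ b. \tag{2}
$$

We use two elementary facts for a vector of scales $\lambda\in[1,\infty)^d$.

**(F1)** If $u\asymp W>0$ and $|\partial^\alpha u|\lesssim\lambda^\alpha W$ for all $\alpha$, then $|\partial^\alpha(u^b)|\lesssim\lambda^\alpha W^b$ for each real $b$. This is the chain rule.

**(F2)** Suppose $h$ is smooth and periodic, with $\|\partial^\alpha h\|_2\lesssim\lambda^\alpha H$ for all $\alpha$. Then $\|h\|_{\mathcal A}\lesssim H(\prod_i\lambda_i)^{1/2}$. Moreover, truncating $h$ to the box $|k_i|\le T\lambda_i$ has $L_2$ error at most $C_\nu T^{-\nu}H$ for every $\nu$. Both claims follow from $\sum_k(1+\sum_ik_i^2/\lambda_i^2)^\nu|\hat h(k)|^2\le C_\nu^2H^2$, the first by Cauchy–Schwarz with $\nu=d$.

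### 2.2 The SAQNN model

We need only the following property of the circuit (Tang et al., 2026, Appendices A and D). For every nonzero $g\in\Sigma_n$ there is an $n$-layer SAQNN $U(x)$ such that, with $O=|0\rangle\langle0|$ and rescale coefficient $a=\|g\|_{\mathcal A}$,
$$
a\,\langle0|U(x)^\dagger OU(x)|0\rangle^{1/2}=|g(x)|.
$$
It has width $O(\log n)$, depth $O(n\log n)$ and $O(n)$ parameters. As in that paper, a rotation $R_z(-2k\cdot x)$ counts as one gate.

Conversely, every $n$-layer SAQNN in Fourier mode outputs $|g|$ for some $g\in\Sigma_{n+1}$, since unused control states contribute only a constant. Estimating the output to accuracy $\epsilon$ takes $O(a^2/\epsilon^2)$ measurements.

### 2.3 Function classes

Fix a radius $R\ge1$.

**Definition 4.** The class $\mathcal H^s$ consists of the functions $f:(-\pi,\pi)^d\to[1/2,1]$ with $\sum_{|\alpha|\le s}\|\partial^\alpha f\|_2^2\le R^2$. The class $\mathcal B^s_p$ consists of the periodic functions with values in $[1/2,1]$ of the form
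$$
f=\sum_{j\ge0}f_j,\qquad f_j\in\mathcal T_{2^j}\text{ real},\qquad\|f_j\|_p\le R\,2^{-js}.
$$

The second condition is a standard description of a ball in $B^s_{p,\infty}$, the largest Besov space with indices $s,p$. For $s>d/p$ the series converges uniformly by (1). For $p\le2$, truncation and (1) give $\sigma_n(\mathcal B^s_p)\lesssim n^{-\rho}$.

### 2.4 Random sparsification

The next lemma is Maurey's sampling argument (Pisier, 1981).

**Lemma 5.** *Let $h$ be real with $\|h\|_{\mathcal A}<\infty$, let $w_1,w_2\in L_2$, and let $m\ge1$ be an integer. There is a real $h'\in\Sigma_{2m}$, with spectrum inside that of $h$ and $\|h'\|_{\mathcal A}\le\|h\|_{\mathcal A}$, such that*
$$
\|h-h'\|_4\le\frac{4\|h\|_{\mathcal A}}{\sqrt m},\qquad
\|w_j(h-h')\|_2\le\frac{4\|h\|_{\mathcal A}}{\sqrt m}\,\|w_j\|_2\quad(j=1,2).
$$

*Proof.* Put $a=\|h\|_{\mathcal A}$, and assume $a>0$. Draw $k$ with probability $|\hat h(k)|/a$. The function $a\cos(k\cdot x+\arg\hat h(k))$ has mean $h(x)$. Let $h'$ be the average of $m$ independent copies. At each point, $\mathbb E|h-h'|^2\le a^2/m$ and $\mathbb E|h-h'|^4\le48a^4/m^2$. By Fubini's theorem and Markov's inequality, each of the three bounds fails with probability at most $1/4$. ∎

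## 3. Construction and analysis

The real part of $g$ will be a smooth function $F$ lying below $f$. The imaginary part will approximate the missing amplitude $B=\sqrt{f^2-F^2}$, which carries the fine detail.

### 3.1 The effect of the readout

**Lemma 6.** *Let $u,F,B,\xi$ be real functions with $u\ge1/3$ and $u^2=F^2+B^2$. Then*
$$
\big\||F+i(B-\xi)|-u\big\|_2\le6\|B\xi\|_2+3\|\xi\|_4^2 .
$$

*Proof.* For $z=F+i(B-\xi)$ we have $\big||z|-u\big|=\big||z|^2-u^2\big|/(|z|+u)\le3|\xi^2-2B\xi|$. ∎

Lemma 5 produces an error $\xi$ spread over the whole torus. A linear readout pays for all of it. The modulus pays to first order only where $B$ is large, because elsewhere $\xi$ mostly rotates $g$. If both $\|B\|_2$ and $\|B\|_{\mathcal A}/\sqrt n$ are at most $\delta$, the two lemmas give error $O(\delta^2)$. This squaring is the source of the doubled exponent.

### 3.2 Error bounds for Sobolev functions

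The periodic extension of $f\in\mathcal H^s$ may jump across the faces of the cube. We divide the cube according to the dyadic distances from the faces, and on each piece we resolve $f$ as finely as $n$ frequencies allow. Subtracting a smooth majorant of the local error gives $F$. Where the product of the distances falls below about $1/n$, we set $F=0$. For $d/2<s\le d$ this yields $\delta=n^{-s/(2d)}$ up to logarithms. Appendix A gives the proof.

### 3.3 Error bounds for Besov functions

For $f\in\mathcal B^s_p$ the rough regions depend on $f$. We build a small positive polynomial $A$ that measures the local roughness, and use
$$
g\approx P\,e^{iA}+i\psi',
$$
where $P$ is a low-frequency part of $f$ and $\psi'$ is real and sparse. To leading order, $|g|$ equals $P+A\psi'$. The readout thus multiplies a spatial window by a sparse series, while the circuit pays only for the sum of their sizes.

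When $p<1$, the window is so concentrated that uniformly spread noise is too costly. Appendix B pushes the noise away from the peaks of $A$, and Appendix C completes the proof.

### 3.4 Optimality

There are two obstructions. First, $|g|^2$ has at most $n^2$ frequencies, which limits the gain to a doubling. Second, the low-frequency part of $|g|^2$ can be described to polynomial precision by $O(n\log n)$ bits, however large the frequencies of $g$ are. This caps the exponent at $s/d$. Both arguments are in Appendix D.

## 4. A worked example

Let $d=1$ and $f(x)=3/4+x/(4\pi)$. Its Fourier coefficients have size $1/(4\pi|k|)$ for $k\ne0$, so every $n$-term Fourier series has error $\gtrsim n^{-1/2}$.

Choose a smooth $\vartheta$ equal to $\pi/2$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define real functions $F,B$ by
$$
F(x)+iB(x)=f(x)\exp\big(i\vartheta(n(\pi-|x|))\big).
$$
The function $F$ is smooth and periodic with $|F^{(\nu)}|\lesssim n^\nu$. By (F2), $O(n^{1+\varepsilon})$ terms approximate it within $1/n$.

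The function $B$ contains the jump. It has bounded variation and support of length at most $4/n$. Hence $\|B\|_2\lesssim n^{-1/2}$ and $|\hat B(k)|\lesssim\min\{1/n,1/|k|\}$. Truncating $B$ at frequency $n^2$ costs $O(1/n)$ and leaves $\mathcal A$-norm $O(\log n)$.

Sample $n$ cosines from this truncation by Lemma 5, with weight $B$. Lemma 6 then gives total error $O(n^{-1}\log^2n)$, using $O(n^{1+\varepsilon})$ layers.

## 5. Summary

The square-root readout of SAQNN is a useful nonlinearity. Together with a positive background and a freely chosen spectrum, it doubles the Fourier exponent on the classes studied here until the exponent reaches $s/d$.

The exponents are exact, but a logarithmic gap remains in Theorem 2(1), and factors $n^{o(1)}$ remain elsewhere. We have not treated uniform error or Besov classes with $s\le d/p$. Our constants depend on $d$, and we do not show that gradient descent finds the parameters. Since $|g|$ can be evaluated classically in $O(nd)$ operations, the results concern expressivity and imply no computational quantum advantage.

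## Impact Statement

This work is mathematical, and we see no specific societal risk arising from it.

## A. Proof of Theorem 1: upper bounds

Fix $\varepsilon>0$ and let $n=2^\ell$ be large. We construct approximants with $O(\ell^dn^{1+d\varepsilon})$ terms and the claimed errors up to powers of $\ell$. This suffices because $\varepsilon$ is arbitrary and the errors are monotone in the number of terms.

**Step 1: majorants.** Extend $f$ to a real function in $H^s(\mathbb R^d)$ of norm $\lesssim1$. Take a Littlewood–Paley decomposition $f=\sum_{l\ge0}f_l$, with $f_l$ real, $\hat f_l$ supported in $[-2^l,2^l]^d$, and
$$
\int_{\mathbb R^d}\omega\lesssim1,\qquad\text{where }\omega=\sum_l4^{ls}f_l^2.
$$
Put $P_l=f_0+\dots+f_l$ and
$$
G_l(x)=2^{ld}(1+4^l|x|^2)^{-(d+1)/2},\qquad t_l=1+\omega*G_l,\qquad w_l=2^{-ls}t_l^{1/2}.
$$

Reproducing $f_l$ with a Schwartz kernel and applying Cauchy–Schwarz gives $|\partial^\alpha f_l|^2\lesssim4^{l|\alpha|}f_l^2*G_l$. Also $|\partial^\alpha G_l|\lesssim2^{l|\alpha|}G_l$ and $G_l/2\le G_{l+1}\le2^dG_l$. With (F1), these imply
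$$
|\partial^\alpha f_l|+|\partial^\alpha w_l|\lesssim2^{l|\alpha|}w_l,\qquad
w_l\lesssim w_{l+1}\le2^{d/2-s}w_l,\qquad
2^{-ls}\le w_l\lesssim2^{l(d/2-s)}. \tag{3}
$$

**Step 2: a partition of the cube.** Take a smooth nonnegative partition of unity $(\chi_\nu)_{\nu\ge0}$ on $(-\pi,\pi)$. We require that $\chi_\nu$ be supported where $2^{-\nu}\le\pi-|x|\le2^{2-\nu}$, and that $|\chi_\nu^{(b)}|\lesssim2^{\nu b}$.

For $j\in\mathbb N_0^d$, let $\eta_j(x)=\prod_i\chi_{j_i}(x_i)$, $X_j=\operatorname{supp}\eta_j$ and $|j|=\sum_ij_i$. Call $j,j'$ *neighbors* if $\|j-j'\|_\infty\le2$. Only neighbors have intersecting supports. Define
$$
\lambda_{j,l}=\big(2^{\max\{j_i,l\}}\big)_{i=1}^d,\qquad
N_{j,l}=\prod_i2^{\max\{j_i,l\}}\ge\max\{2^{|j|},2^{ld}\}.
$$

The set $X_j$ has measure $\lesssim2^{-|j|}$. It fills a fraction $\lesssim\prod_i\min\{1,2^{l-j_i}\}=2^{ld}/N_{j,l}$ of any axis-parallel cube of side $2^{-l}$. Summing over a grid of such cubes shows that $\int_{X_j}G_l(x-y)\,dx\lesssim2^{ld}/N_{j,l}$ for every $y$. Therefore
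$$
\int_{X_j}t_l\lesssim2^{ld}/N_{j,l}. \tag{4}
$$

Call $j$ *inner* if $|j|\le\ell$, and *outer* otherwise. Let $\mu(j)$ be the least integer $\mu\ge\min_ij_i$ with $N_{j,\mu}\ge n$. Put $m(j)=\mu(j)+m_0$, where $m_0\ge0$ is a constant fixed below.

At $l=\min_ij_i$ we have $N_{j,l}=2^{|j|}$, and each further increment of $l$ multiplies $N_{j,l}$ by a factor in $[2,2^d]$. Passing to a neighbor changes $N_{j,l}$ by a factor of at most $4^d$. Hence
$$
N_{j,m(j)}\asymp n_j:=\max\{n,2^{|j|}\},\qquad |m(j)-m(j')|\le2d\ \text{ for neighbors}. \tag{5}
$$

**Step 3: the linear readout.** Consider $\sum_{j\text{ inner}}\eta_jP_{m(j)}$. Its difference from $f$ is a sum of terms $\eta_jf_l$, each with $N_{j,l}\ge\max\{n_j,2^{ld}\}$. By (3) and (4), the $L_2$ norm of the difference is at most a constant times
$$
\sum_j\sum_{l\ge0}2^{-ls}\min\{1,(2^{ld}/n_j)^{1/2}\}
\lesssim\sum_jn_j^{-\min\{s/d,1/2\}}\log n_j
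\lesssim\ell^{d+1}n^{-\min\{s/d,1/2\}}.
$$
Apply (F2) to each of the $O(\ell^d)$ functions $\eta_jP_{m(j)}$, with $\lambda=\lambda_{j,m(j)}$, $H=1$ and $T=n^\varepsilon$. This uses $O(\ell^dn^{1+d\varepsilon})$ terms and adds error $O(1/n)$.

This proves the bound on $\sigma_n$. Since $\mathcal E_n\le\sigma_n$, it also proves the bound on $\mathcal E_n$ for $s\le d/2$. As $\mathcal H^s\subset\mathcal H^d$ for $s>d$, we now assume $d/2<s\le d$.

**Step 4: the real part.** By (3), $w_l$ decays geometrically. So there is $C_1\ge1$, independent of $m_0$, with $|P_l-P_m|\le C_1w_m$ whenever $l\ge m-2d$. Choose $m_0$ so that $2C_1w_l\le1/8$ and $1/3\le P_l\le2$ on the cube for all $l\ge m_0$.

For inner $j$, set
$$
W_j=2C_1w_{m(j)}+\frac{2^{|j|}}{8n}\le\frac14,\qquad F_j=P_{m(j)}-W_j.
$$
For outer $j$, set $W_j=1$ and $F_j=0$. Let $F=\sum_j\eta_jF_j$, so that $0\le F\le2$. As in Step 3, truncating each $\eta_jF_j$ gives a polynomial $\tilde F$ with $O(\ell^dn^{1+d\varepsilon})$ terms and $\|F-\tilde F\|_2\lesssim1/n$.

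For neighbors we have $W_j\asymp W_{j'}$ pointwise. If both are inner, this follows from (3) and (5). If $j$ is inner and $j'$ is outer, then $|j|\ge\ell-2d$, so $W_j\asymp1$.

Now fix $j$ and $l\ge m(j)$. For every neighbor $j'$, the choice of $C_1$, together with (3) and (5), gives
$$
P_l-F_{j'}\asymp W_j,\qquad|\partial^\alpha(P_l-F_{j'})|\lesssim2^{l|\alpha|}W_j.
$$
Multiply by $\eta_{j'}$ and sum. On $X_j$ we obtain $P_l-F\asymp W_j$ and $|\partial^\alpha(P_l-F)|\lesssim\lambda_{j,l}^\alpha W_j$. Likewise $P_l+F\asymp1$ and $|\partial^\alpha(P_l+F)|\lesssim\lambda_{j,l}^\alpha$ there.

**Step 5: the imaginary part.** On $X_j$, put $B_l=(P_l^2-F^2)^{1/2}$ for $l\ge m:=m(j)$. Then $B_l\asymp W_j^{1/2}$, and $B_l$ converges uniformly to $B=(f^2-F^2)^{1/2}$. We have $B_l-B_{l-1}=f_l(P_l+P_{l-1})/(B_l+B_{l-1})$. So (F1) and (3) give
$$
|\partial^\alpha B_m|\lesssim\lambda_{j,m}^\alpha W_j^{1/2},\qquad
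|\partial^\alpha(B_l-B_{l-1})|\lesssim\lambda_{j,l}^\alpha\,w_lW_j^{-1/2}\quad(l>m).
$$
Multiplying by $\eta_j$ and applying (F2) and (4), we get
$$
\|\eta_jB\|_{\mathcal A}\lesssim\Big(n_j\int_{X_j}W_j\Big)^{1/2}+(\inf W_j)^{-1/2}\sum_{l>m}2^{l(d/2-s)}. \tag{6}
$$

Suppose $j$ is inner. Then $2^{md}\le N_{j,m}\lesssim n$. Since $w_m\le2^{-ms}t_m$, (4) gives
$$
\int_{X_j}W_j\lesssim\frac{2^{m(d-s)}+1}{n}\lesssim n^{-s/d}.
$$
Also $\inf W_j\ge2^{-ms}$, so the last term of (6) is $\lesssim2^{m(d-s)/2}$. Thus $\|\eta_jB\|_{\mathcal A}\lesssim n^{(1-s/d)/2}$.

Suppose $j$ is outer. Then $\int_{X_j}W_j\lesssim2^{-|j|}\le n^{-s/d}$, and (6) gives $\|\eta_jB\|_{\mathcal A}\lesssim1$.

Put $B^\circ=\sum_{|j|\le3\ell}\eta_jB$. The omitted supports have total measure $\lesssim n^{-2}$, and $0\le B\le1$. Hence
$$
\|B-B^\circ\|_2\lesssim1/n,\qquad
\|B\|_2+n^{-1/2}\|B^\circ\|_{\mathcal A}\lesssim\ell^dn^{-s/(2d)}.
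$$

**Step 6: sampling.** Lemma 5, with weight $B$, gives a real $b\in\Sigma_{2n}$ such that $\xi=B^\circ-b$ satisfies
$$
\|B\xi\|_2+\|\xi\|_4^2\lesssim\ell^{2d}n^{-s/d}.
$$
The polynomial $g=\tilde F+ib$ is within $O(1/n)$ of $F+i(B-\xi)$ in $L_2$. Lemma 6 yields $\||g|-f\|_2\lesssim\ell^{2d}n^{-s/d}$. ∎

## B. Sparsification under a window

Let $M\ge1$ be an integer. Call a positive function $w$ on the torus *$M$-moderate* if
$$
w(x)\le C_0(1+M|x-y|)^{b_0}\,w(y)\quad\text{for all }x,y.
$$
Constants below may depend on $C_0$ and $b_0$. Real powers of moderate functions are moderate. We record four standard facts.

**(W1)** For $L\ge M$ and $q\in\{2,\infty\}$, we have $\|w\,\partial^\alpha(V_L*h)\|_q\lesssim L^{|\alpha|}\|wh\|_q$. To see this, move $w$ under the integral and use (2) and Young's inequality.

**(W2)** For $r>0$, we have $\|w\|_\infty\lesssim M^{d/r}\|w\|_r$, because $w$ varies by a bounded factor on balls of radius $1/M$.

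**(W3)** Let $\Psi_M=V_M^2/\|V_M\|_2^2\in\mathcal T_{4M}$. Then $w*\Psi_M\asymp w$. Indeed, $\Psi_M$ is a probability density with $\int\Psi_M(x)(1+M|x|)^{b_0}dx\lesssim1$. This gives the upper bound directly, and the lower bound by Jensen's inequality.

**(W4)** Let $K_L(x)=L^d(1+L|x|)^{-d-1}$. For $h\in\mathcal T_L$ and $0<p<\infty$, we have $|h|^p\lesssim|h|^p*K_L$.

For $p\ge1$, (W4) follows from $h=V_L*h$ and Hölder's inequality. For $p<1$, use Peetre's maximal function $h^*(x)=\sup_y|h(y)|(1+L|x-y|)^{-(d+1)/p}$. By (2),
$$
h^*(x)\lesssim\int|h(z)|\,L^d(1+L|x-z|)^{-(d+1)/p}dz\le h^*(x)^{1-p}\,(|h|^p*K_L)(x),
$$
and (W4) follows because $|h|\le h^*<\infty$.

**Lemma 7.** *Let $A$ be $M$-moderate, $0<r\le2$, $M\le L\le M^2$ and $1\le m\le M^d$. For every real $h\in\mathcal T_L$ there is a real $h'\in\mathcal T_{2M^2}$ with at most $8m$ terms such that $\|h'\|_{\mathcal A}\lesssim L^{d/2}\|h\|_2$ and*
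$$
\|h-h'\|_4\lesssim(L^d/m)^{1/2}\|h\|_2,\qquad
\|A(h-h')\|_2\lesssim(L^d/m)^{1/r}\|A\|_r\|h\|_2 .
$$

*Proof.* We sample $h$, then resample the part of the error that lies under the peaks of $A$, and repeat. For a small constant $\theta>0$, put
$$
L_j=2^jL,\qquad m_j=2^{-j}m,\qquad\mu_j=m_j/L_j^d,\qquad S_j=\{A>\|A\|_r(\theta\mu_j)^{-1/r}\}.
$$
Markov's inequality and the identity $A^2=A^rA^{2-r}$ give
$$
|S_j|\le\theta\mu_j,\qquad\|A1_{S_j^c}\|_2\le\|A\|_r(\theta\mu_j)^{1/2-1/r}. \tag{7}
$$

Let $J\ge0$ be the first index with $\mu_J\le M^{-d}$. By (W2), $S_J$ is empty if $\theta$ is small. If $J\ge1$, then $M^d\le L_{J-1}^d<M^dm_{J-1}\le M^{2d}$. So in all cases $m_J>1/2$ and $L_J\le2M^2$.

Start from $h_0=h$. Given a real $h_j\in\mathcal T_{L_j}$, apply Lemma 5 with $\lceil m_j\rceil$ samples and the weights $1_{S_j}$ and $A1_{S_j^c}$. Call the result $h_j'$, let $\zeta_j=h_j-h_j'\in\mathcal T_{L_j}$, and define
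$$
h_{j+1}=V_{L_j}*(1_{S_j}\zeta_j),\qquad e_j=V_{L_j}*(1_{S_j^c}\zeta_j).
$$
Then $h_j=h_j'+e_j+h_{j+1}$ and $h_{J+1}=0$.

By (1), $\|h_j\|_{\mathcal A}/\sqrt{m_j}\le3^{d/2}\mu_j^{-1/2}\|h_j\|_2$. Combining Lemma 5 with (7), Young's inequality and (W1) gives
$$
\|h_{j+1}\|_2\le4\cdot3^{d/2}\sqrt\theta\,\|h_j\|_2,\qquad
\|e_j\|_4\lesssim\mu_j^{-1/2}\|h_j\|_2,\qquad
\|Ae_j\|_2\lesssim\mu_j^{-1/r}\|A\|_r\|h_j\|_2,
$$
where the last constant depends on $\theta$.

Fix $\theta$ so small that also $4\cdot3^{d/2}\sqrt\theta\le2^{-1-(d+1)/r}$. Since $\mu_j=2^{-(d+1)j}m/L^d$, both error bounds then decay at least like $2^{-j}$. So does the bound $\|h_j'\|_{\mathcal A}\lesssim L_j^{d/2}\|h_j\|_2$.

Take $h'=\sum_{j\le J}h_j'$, so that $h-h'=\sum_{j\le J}e_j$. Its number of terms is at most $\sum_{j\le J}2\lceil m_j\rceil\le4\sum_jm_j\le8m$. ∎

## C. Proof of Theorem 2: upper bounds

We first prove part 1. Define
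$$
\beta=\max\Big\{\frac1{2p},\ \frac1p-\frac12\Big\},\qquad\frac1r=\max\Big\{\beta,\frac12\Big\},\qquad\gamma=\frac s2-d\beta .
$$
The hypotheses $s>d/p$ and $s/d<2\rho$ say exactly that $\gamma>0$. Checking $p\le1$ and $p\ge1$ separately gives
$$
d\rho=d/r+2\gamma,\qquad s-d/p\ge2\gamma. \tag{8}
$$

Let $M=2^\ell$ be large. It suffices to reach error $O(M^{-s})$ with $O(M^d)$ terms. Using the decomposition in Definition 4, write
$$
L_l=2^lM,\qquad u_l=f_{\ell+l},\qquad P_l=\sum_{j\le\ell+l}f_j,\qquad\delta_l=M^{-s/2}2^{-l(d/r+\gamma)} .
$$
By (1), $1/3\le P_l\le2$ for all $l\ge0$ once $M$ is large. Also $\|f-P_\ell\|_2\lesssim M^{-2d\rho}\le M^{-s}$. It remains to approximate $P_\ell$.

**Step 1: the window.** Put
$$
t=1+\sum_{l=1}^\ell2^{-l\gamma p}L_l^{sp}\,|u_l|^p*K_M .
$$
This function is $M$-moderate and $\int t\lesssim1$, so $1\le t\lesssim M^d$. By (W4) and $K_{L_l}\le2^{ld}K_M$,
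$$
|u_l|\lesssim M^{-s}2^{-l(s-d/p-\gamma)}t^{1/p}\qquad(1\le l\le\ell). \tag{9}
$$

For a large constant $D\ge1$, let
$$
A=DM^{-s/2}(t^\beta*\Psi_M)\in\mathcal T_{4M}.
$$
By (W3), $A\asymp DM^{-s/2}t^\beta$, so $A$ is moderate. Since $\beta r\le1$ and $2\beta\ge1/p$, (8) and (9) give
$$
\|A\|_r\lesssim DM^{-s/2},\qquad\|A\|_\infty\lesssim DM^{-\gamma},\qquad|u_l|\lesssim D^{-2}2^{-l\gamma}A^2, \tag{10}
$$
with constants independent of $D$.

Since $2\beta\ge2/p-1$, (9) also gives
$$
\|u_l/A\|_2^2\lesssim M^s\int|u_l|^p\big(|u_l|t^{-1/p}\big)^{2-p}
\lesssim M^{-s}2^{-l(2d\rho-(2-p)\gamma)}\le\delta_l^2 . \tag{11}
$$
Here we used $sp+(2-p)(s-d/p)=2d\rho$ and (8).

**Step 2: an exact choice of phase.** For $0\le l\le\ell$, set
$$
B_l=(P_l^2-P_0^2\cos^2A)^{1/2}=\big(P_0^2\sin^2A+(P_l-P_0)(P_l+P_0)\big)^{1/2}.
$$
By (10), we can fix $D$ so that $|(P_l-P_0)(P_l+P_0)|\le A^2/72$. For large $M$ we have $A\le1$, and hence $P_0^2\sin^2A\ge A^2/36$. Thus $B_l$ is well defined and $B_l\asymp A$.

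Let $\psi=B_\ell-B_0$. Since $B_0=P_0\sin A$, we have $|P_0e^{iA}+i\psi|=P_\ell$.

**Step 3: regularity of $\psi$.** Apply (W1) with $q=\infty$ and the weights $A^{-1}$, $1$ and $A^{-2}$. With (10), this gives
$$
|\partial^\alpha A|\lesssim M^{|\alpha|}A,\qquad|\partial^\alpha P_l|\lesssim L_l^{|\alpha|},\qquad|\partial^\alpha(P_l-P_0)|\lesssim L_l^{|\alpha|}A^2.
$$
As $A\le1$, the first bound also holds with $\partial^\alpha\sin A$ on the left. Therefore $|\partial^\alpha(B_l^2)|\lesssim L_l^{|\alpha|}A^2$, and (F1) gives $|\partial^\alpha B_l|\lesssim L_l^{|\alpha|}A$. A second use of (F1) shows that
$$
B_l-B_{l-1}=u_lQ_l,\qquad Q_l=\frac{P_l+P_{l-1}}{B_l+B_{l-1}},\qquad|\partial^\alpha Q_l|\lesssim L_l^{|\alpha|}/A .
$$
The Leibniz rule, (W1) with $q=2$ and weight $A^{-1}$, and (11) now yield
$$
\|\partial^\alpha(B_l-B_{l-1})\|_2\lesssim L_l^{|\alpha|}\delta_l.
$$

Let $\Pi_j$ be the orthogonal projection onto $\mathcal T_{L_j}$, and fix an integer $\nu>d/r+\gamma$. Then $\|\psi\|_2\lesssim\delta_0$, and by (F2),
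$$
\|\psi-\Pi_j\psi\|_2\lesssim\sum_{l\ge1}\min\{1,2^{(l-j)\nu}\}\,\delta_l\lesssim\delta_j .
$$
Put $h_0=\Pi_0\psi$ and $h_j=(\Pi_j-\Pi_{j-1})\psi$. Then $\psi=\sum_{j\ge0}h_j$, with $h_j\in\mathcal T_{L_j}$ real and $\|h_j\|_2\lesssim\delta_j$.

**Step 4: sparsification.** For $j\le\ell$, apply Lemma 7 to $h_j$ with $m=M^d/(j+1)^2$, which is at least $1$ for large $M$. For $j>\ell$, put $h_j'=0$. In both cases,
$$
\|h_j-h_j'\|_4\lesssim(j+1)2^{jd/2}\delta_j,\qquad
\|A(h_j-h_j')\|_2\lesssim(j+1)^{2/r}2^{jd/r}M^{-s/2}\delta_j .
$$
For $j>\ell$ these bounds follow from (1) and (W2), because then $M\le2^j$ and $L_j\le4^j$.

The real polynomial $\psi'=\sum_jh_j'\in\mathcal T_{2M^2}$ has $O(M^d)$ terms. Since $1/r\ge1/2$, the bounds are summable in $j$. With $\xi=\psi-\psi'$ we obtain
$$
\|\xi\|_4\lesssim M^{-s/2},\qquad\|A\xi\|_2\lesssim M^{-s},\qquad\|\psi'\|_{\mathcal A}\lesssim M^{(d-s)/2}.
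$$
Apply Lemma 6 with $u=P_\ell$, $F=P_0\cos A$ and $B=B_\ell\lesssim A$. It gives
$$
\big\||P_0e^{iA}+i\psi'|-P_\ell\big\|_2\lesssim M^{-s}.
$$

**Step 5: the final polynomial.** Fix an integer $J\ge s/\gamma$, and let $E=\sum_{\nu<J}(iA)^\nu/\nu!$. This polynomial has degree $O(M)$, and $\|E-e^{iA}\|_\infty\lesssim M^{-s}$ by (10). Thus
$$
g=P_0E+i\psi'
$$
has $O(M^d)$ terms and frequencies of size $O(M^2)$, and $\||g|-f\|_2\lesssim M^{-s}$.

To bound the rescale coefficient, use (1), (W2) and (10):
$$
\|P_0\|_{\mathcal A}\lesssim\sum_j2^{j(d/p-s)}\lesssim1,\qquad
\|E-1\|_{\mathcal A}\lesssim M^{d/2}\|A\|_2\lesssim M^{d/r-s/2}.
$$
The last quantity is $M^{-\gamma}$ for $p\le1$ and $M^{(d-s)/2}$ for $p\ge1$. Hence $\|g\|_{\mathcal A}\lesssim\max\{1,M^{(d-s)/2}\}$. This proves part 1.

**Part 2.** Let $s/d\ge2\rho$, which is equivalent to $1/p\ge\rho+1/2$. For $0<\varepsilon\le1/2$, define
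$$
1/p'=\rho+1/2-\varepsilon,\qquad s'=s-d/p+d/p'.
$$
Since $\rho>1/2$, we have $p<p'<2$ and $s'>d/p'$. By (1), $\mathcal B^s_p\subset\mathcal B^{s'}_{p'}$ after enlarging the radius. The new pair has the same $\rho$, and $s'/d=2\rho-\varepsilon$. Part 1 gives the error $O(n^{-2\rho+\varepsilon})$. ∎

## D. Optimality of the exponents

### D.1 The limit set by frequency differences

**Lemma 8.** *Let $0\le f\le1$, and suppose $|\widehat{f^2}(k)|\ge\delta$ for at least $2N$ frequencies $k$. If $|g|^2$ has at most $N$ frequencies, then*
$$
\big\||g|-f\big\|_2\ge\tfrac13\min\{\sqrt N\,\delta,\ N^{-1/2}\}.
$$

*Proof.* Put $e=|g|-f$, so that $|g|^2-f^2=2fe+e^2$. Choose $N$ of the given frequencies that are absent from $|g|^2$, and take the $\ell_2$ norm of the Fourier coefficients there. Every coefficient of $e^2$ is at most $\|e\|_2^2$ in modulus, so
$$
\sqrt N\,\delta\le2\|e\|_2+\sqrt N\,\|e\|_2^2.
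$$
If $\|e\|_2\le N^{-1/2}$, the right side is at most $3\|e\|_2$. ∎

*Sobolev classes.* The ramp $f=3/4+x_1/(4\pi)$ belongs to every $\mathcal H^s$. At the frequencies $(k,0,\dots,0)$ with $k\ne0$, the coefficients of both $f$ and $f^2$ have imaginary part of size $\asymp1/|k|$. Parseval's identity gives $\sigma_n(\mathcal H^s)\gtrsim n^{-1/2}$. Lemma 8, with $N=n^2$ and $\delta\asymp n^{-2}$, gives $\mathcal E_n(\mathcal H^s)\gtrsim1/n$.

*Besov classes.* By (2), $\|V_L\|_q\lesssim L^{d-d/q}$ for $0<q\le\infty$. So for a small constant $c>0$, the spike
$$
f=3/4+cL^{d/p-s-d}V_L
$$
belongs to $\mathcal B^s_p$. Its Fourier coefficients are nonnegative. Hence those of both $f$ and $f^2$ are $\gtrsim L^{d/p-s-d}$ on $\|k\|_\infty\le L$.

Given $N$, take $L=\lceil(2N)^{1/d}\rceil$. Parseval's identity gives $\sigma_N(\mathcal B^s_p)\gtrsim N^{-\rho}$. Since $\rho>1/2$, Lemma 8 gives $\||g|-f\|_2\gtrsim N^{-\rho}$ whenever $|g|^2$ has at most $N$ frequencies. Taking $N=n^2$ proves $\mathcal E_n(\mathcal B^s_p)\gtrsim n^{-2\rho}$.

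### D.2 The ceiling $s/d$

We show that $\mathcal E_n\gtrsim(n\log n)^{-s/d}$ on both classes. Fix a nonzero smooth $\varphi\ge0$ supported in $(0,1)^d$. For a large integer $L$ and a binary word $z$ indexed by $\{0,\dots,L-1\}^d$, let
$$
f_z=\frac34+cL^{-s}\sum_yz_y\,\varphi(Lx-y).
$$
The derivatives of order $\nu$ of $f_z-3/4$ are $O(cL^{\nu-s})$. Its dyadic blocks, formed with the kernels $V_{2^j}$, therefore have sup norm $\lesssim cL^{-s}\min\{1,(2^{-j}L)^\nu\}\le c2^{-js}$ for $\nu\ge s$. So $f_z$ lies in the class under consideration if $c$ is small.

The Varshamov–Gilbert bound provides at least $2^{L^d/8}$ words at pairwise Hamming distance at least $L^d/8$. For distinct words in this family,
$$
\|f_z^2-f_{z'}^2\|_1\ge c_1L^{-s}
$$
with a constant $c_1>0$. Also $f_z^2$ is $O(L^{1-s})$-Lipschitz, so $\|V_{L^2}*f_z^2-f_z^2\|_1\lesssim L^{-s-1}$.

Suppose every word has a $g_z\in\Sigma_n$ with $\||g_z|-f_z\|_2\le\theta L^{-s}$, where $\theta\le1$. Then $\|g_z\|_2\le2$ and $\||g_z|^2-f_z^2\|_1\le3\theta L^{-s}$. For a small constant $\theta$ and large $L$, the functions $V_{L^2}*|g_z|^2$ are therefore $c_1L^{-s}/2$-separated in $L_1$.

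We bound the size of such a family. List the frequencies of $g$ as $n$ distinct vectors $k_1,\dots,k_n$, allowing zero coefficients. Join $j$ and $j'$ when $\|k_j-k_{j'}\|_\infty\le2L^2$. Choose a rooted spanning tree in each component, and label every tree edge with its frequency difference. Call the result the *pattern* of $g$. There are at most $(1+n(4L^2+1)^d)^n$ patterns.

The pattern determines all differences within a component, and $V_{L^2}$ annihilates all differences between components. Suppose $g$ and $g'$ have the same pattern and coefficient vectors $b,b'$ of norm at most $2$. Moving the coefficients of $g'$ onto the frequencies of $g$ does not change $V_{L^2}*|g'|^2$. Cauchy–Schwarz and Parseval then give
$$
\|V_{L^2}*(|g|^2-|g'|^2)\|_1\lesssim\|b-b'\|_{\ell_2}.
$$

By a volume bound in $\mathbb C^n$, each pattern accounts for at most $(CL^s)^{2n}$ words. It follows that $L^d\lesssim n\log(nL)$. This fails for $L=\lceil(C'n\log n)^{1/d}\rceil$ with $C'$ large. Hence $\mathcal E_n\ge\theta L^{-s}\gtrsim(n\log n)^{-s/d}$, which completes the proofs of Theorems 1 and 2. ∎

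### D.3 Proof of Proposition 3

In both cases, truncation gives the upper bound $O(n^{-\rho})$.

For (b), the function $|g|^2$ has only $N=O(n)$ frequencies. The spike of Appendix D.1 then forces error $\gtrsim n^{-\rho}$.

For (a), take $f=cL^{d/p-s-2d}V_L^2$. For small $c$ it satisfies the Besov condition and has values in $[0,1]$. We have
$$
\|f\|_2\asymp L^{-d\rho},\qquad\|f\|_1\lesssim L^{-d/2}\|f\|_2,
$$
by (2) and because the coefficients of $V_L^2$ are at least $L^d$ on $\|k\|_\infty\le L$.

Suppose $g\in\Sigma_n$ satisfies $\||g|-f\|_2\le\|f\|_2/2$. Then
$$
\tfrac12\|f\|_2^2\le\int f|g|\le\sqrt n\,\|g\|_2\,\|f\|_1\lesssim(n/L^d)^{1/2}\|f\|_2^2 .
$$
This is impossible for $L=\lceil C'n^{1/d}\rceil$ with $C'$ large. The error is therefore at least $\|f\|_2/2\gtrsim n^{-\rho}$. ∎
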